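# A Short Proof of the Kamath–Palmon Bounds for Approximate Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamath and Palmon gave an interior point algorithm that routes a $1-\epsilon$ fraction of every demand in a multicommodity flow problem, or detects that the problem has no solution. With $n$ vertices, $m\ge n$ edges, $k$ commodities, capacities in $[1,U]$ and demands in $[1,D]$, it takes $O(\sqrt{mk}\log(nDU/\epsilon))$ iterations, and they gave three bounds on the cost of an iteration.

We give a short proof of this theorem, with all three bounds. As in the original, cost is counted in exact arithmetic operations and two of the bounds are amortized. The proof iterates on vertex and edge prices and quotes no result about interior point methods or quadratic programming. Convergence follows from one inequality, and all three bounds come from block elimination in one matrix.

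## 1 Introduction

In the multicommodity flow problem, several commodities must be shipped from their sources to their sinks through a network whose edge capacities they share. The main theorem of Kamath and Palmon [8, Theorem 3.3] finds an $\epsilon$-approximate solution, or determines that no solution exists, in $O(\sqrt{mk}\log(nDU/\epsilon))$ iterations. An iteration takes $O(k^2mn)$ time or, with a second method, amortized time $O(m^{2.5}+k^{0.5}mn^{1.5})$. With fast matrix multiplication the second bound becomes $O(m^{2.2}+k^{0.5}mn^{1.2}+k^{0.5}m^2+kn^2)$.

In this paper we reprove that theorem under the same assumptions, which are listed in Section 2. We keep the plan of [8]: relax conservation, start by dividing each capacity equally, and solve the linear systems by conjugate gradient or by maintaining inverses. We do not treat the separate results of [8] on numerical precision, exact solutions and other flow problems.

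The simplification comes from the choice of step. We take a Newton step in the prices alone, and read off the new flow from it. The effect of inexact weights on this step can be computed exactly, so no perturbation analysis is needed. Its matrix is positive definite, with one block for the vertices and one for the edges. Eliminating the edge block gives the first bound, and eliminating the vertex block gives the other two. Figure 1 shows what is saved.

| Part of the proof | In [8] | Here |
|---|---|---|
| Convergence | Monteiro–Adler theorem [14], quoted | one inner product and one identity |
| Termination | quadratic programming duality, maximum flows | one identity, path decomposition |
| First bound | conjugate gradient on the normal equations of a nonsymmetric system, and further runs for each commodity | one run on a Schur complement |
| Other two bounds | Woodbury formula, approximations of two vectors | the other Schur complement, one weight vector |
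| Number of updates | quoted from [9] | the triangle inequality |

*Figure 1: Comparison of the two proofs.*

The individual tools have earlier sources. With exact weights, our analysis of a step is essentially that of Roos and Vial [15] for linear programming. Ma, Végh and Vladu [13] use the same exact-weight identity for complementarity problems. We observe that it survives inexact weights with one extra factor. Goldfarb and Liu [6] analyzed modified barrier Newton steps for quadratic programs. Updating weights lazily is due to Karmarkar [10], and combining this with periodic recomputation goes back to Kapoor and Vaidya [9, 16]. Elimination of the edge block appears in [9], and elimination of the vertex block in work of Choi and Goldfarb [4]. Grouping commodities by source is folklore.

Later algorithms are faster for some parameters. For polynomially bounded data and $1/\epsilon$, Lee and Sidford [11] obtain $\tilde O((kn+m)^{2.5})$ time, and van den Brand and Zhang [2] obtain $\tilde O(k^{2.5}m^{0.5}n^{1.873})$. Both need considerably more machinery, and neither implies the $\tilde O(n^4)$ bound of [8] for $k,m=\Theta(n)$. Lee and Vempala [12] give a short account of interior point methods with inexact weights for linear programs. It uses an auxiliary program to start and a hyperbolic cosine potential, which costs a logarithmic factor in the number of iterations. We need neither.

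Section 2 sets up the equations. Section 3 gives the algorithm and the main theorem. Section 4 bounds the cost of an iteration, and Section 5 supplies the starting point.

## 2 Multicommodity flow with prices

An instance is a directed graph $G=(V,E)$ with $n$ vertices, $m\ge n$ edges and no parallel edges, together with capacities $u_e\in[1,U]$ and $k$ commodities. Commodity $j$ has a source $s_j$, a sink $t_j\ne s_j$ and a demand $d_j\in[1,D]$. A *solution* gives each commodity a flow of value $d_j$ from $s_j$ to $t_j$, so that the flows sum to at most $u_e$ on each edge $e$. For $0<\epsilon<1$, an *$\epsilon$-approximation* is the same with values at least $(1-\epsilon)d_j$. Time means the number of exact arithmetic operations and comparisons.

Every unit of flow uses an edge, so there is no solution if $\sum_j d_j>mU$. We test for this first and assume from now on that $\sum_j d_j\le mU$.

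Group the commodities by source, obtaining $q\le\min(k,n)$ groups. Let $\sigma_l$ be the source of group $l$. For $v\neq\sigma_l$ let $h^l_v\ge0$ be the demand of the group at $v$, and let $h^l_{\sigma_l}$ be minus its total demand. Let $B$ be the $n\times m$ incidence matrix, so that $(Bf)_v$ is the *excess* of $f$ at $v$, that is, inflow minus outflow.

The flow variables are $x=(x^0,x^1,\dots,x^q)\in\mathbb R^N$, where $N=(q+1)m$. Here $x^l\in\mathbb R^E$ is the flow of group $l\geq 1$ and $x^0$ is the unused capacity. Define $A$ and $b$ by

$$Ax=\Big(Bx^1,\dots,Bx^q,\ \sum_{l=0}^q x^l\Big),\qquad b=(h^1,\dots,h^q,u).$$

Every solution gives a vector $x^*\ge0$ with $Ax^*=b$. Multiplication by $A$ or $A^T$ takes $O(qm)$ time.

A *price vector* $p=(\pi^1,\dots,\pi^q,y)$ consists of vertex prices $\pi^l\in\mathbb R^V$ and edge prices $y\in\mathbb R^E$. We always write $z=A^Tp$, so that $z^0=y$ and $z^l=y+B^T\pi^l$ for $l\ge1$. Let $J$ be the projection $Jp=(\pi^1,\dots,\pi^q,0)$. The algorithm maintains

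$$Ax=b+Jp. \tag{2.1}$$

Thus the capacity equations hold exactly, and $\pi^l$ is the conservation error of group $l$. This equation takes the place of the quadratic penalty in [8].

Products, quotients, logarithms and inequalities of vectors are entrywise. A scalar added to a vector is added to every entry, and $\|\cdot\|$ is the Euclidean norm.

## 3 The Algorithm

We keep $x$ close to $\mu/z$ while the parameter $\mu>0$ decreases. When the prices move from $p$ to $\hat p$, we take as the new flow a linear approximation to $\mu/\hat z$:

$$\hat x=\mu/z-w(\hat z-z), \tag{3.1}$$

where $\hat z=A^T\hat p$ and the weight vector $w>0$ is close to $\mu/z^2$. Let $W=\operatorname{diag}(w)$. By substitution, $(\hat x,\hat p)$ satisfies (2.1) exactly when

$$M(\hat p-p)=A(\mu/z)-b-Jp,\qquad\text{where } M=J+AWA^T. \tag{3.2}$$

The matrix $M$ is positive definite, since $p^TMp\ge\sum_l\|\pi^l\|^2+\sum_e w^0_ey_e^2$ for every $p$.

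**Price Algorithm**

**Start.** Take $(x,p,\mu)$ from Section 5, and let $\eta=1/(20\lceil\sqrt N\rceil)$.

**Repeat** while $\mu>\epsilon^2/(2nN)$:

1. Choose $w$ with $\frac45\le wz^2/\mu\le\frac65$.
2. Compute $\hat p$ from (3.2) and $\hat x$ from (3.1).
3. Replace $(x,p,\mu)$ by $(\hat x,\hat p,\mu/(1+\eta))$.

**Finish.** If $b^Tp<0$, report that there is no solution. Otherwise round $x$ as in Theorem 3.2.

**Definition 3.1.** *A pair $(x,p)$ is* centered at $\mu$ *if it satisfies (2.1), $z>0$, and $\|xz/\mu-1\|\le\frac15$.*

A centered pair has $x>0$ and $x^Tz\le\frac65N\mu$. The first theorem shows that the algorithm stays centered.

**Theorem 3.1.** *If $(x,p)$ is centered at $\mu$ and $w$ is as in step 1, then $(\hat x,\hat p)$ is centered at $\mu/(1+\eta)$. Moreover, $\delta=\hat z/z-1$ satisfies $\|\delta\|\le\frac14$.*

*Proof.* Put $\kappa=wz^2/\mu$, so that (3.1) reads $\hat x=(\mu/z)(1-\kappa\delta)$. Both pairs satisfy (2.1), so $A(\hat x-x)=J(\hat p-p)$. Hence

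$$0\le(\hat p-p)^TJ(\hat p-p)=(\hat z-z)^T(\hat x-x)=\mu\,\delta^T\big(1-xz/\mu-\kappa\delta\big).$$

By the Cauchy–Schwarz inequality, $\frac45\|\delta\|^2\le\frac15\|\delta\|$. Thus $\|\delta\|\le\frac14$, and in particular $\hat z>0$. Next,

$$\hat x\hat z/\mu-1=(1-\kappa\delta)(1+\delta)-1=(1-\kappa-\kappa\delta)\,\delta .$$

Each entry of $1-\kappa-\kappa\delta$ has absolute value at most $\frac15+\frac65\cdot\frac14=\frac12$, so $\|\hat x\hat z/\mu-1\|\le\frac18$. Therefore

$$\big\|(1+\eta)\hat x\hat z/\mu-1\big\|\le\frac{1+\eta}{8}+\eta\sqrt N\le\frac{21}{160}+\frac1{20}<\frac15.\qquad\square$$

For rounding we use flow decomposition [1, Section 3.5]. In $O(mn)$ time, any nonnegative vector on $E$ can be written as a sum of flows on cycles and paths, where every path leads from a vertex of negative excess to a vertex of positive excess.

**Theorem 3.2.** *Let $(x,p)$ be centered at $\mu\le\epsilon^2/(2nN)$. If $b^Tp<0$, the instance has no solution. Otherwise an $\epsilon$-approximation can be obtained from $x$ in $O(kmn)$ time.*

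*Proof.* If $x^*\ge0$ and $Ax^*=b$, then $b^Tp=z^Tx^*\ge0$. This proves the first assertion.

Now suppose $b^Tp\ge0$. By (2.1),

$$b^Tp+\sum_l\|\pi^l\|^2=p^TAx=x^Tz\le\epsilon^2/n,$$

so $\sum_v|\pi^l_v|\le\epsilon$ for every group $l$.

Decompose $x^l$, whose excess vector is $h^l+\pi^l$, and let $t$ be a sink of the group. Then $h^l_t\ge1$, and the paths ending at $t$ carry $h^l_t+\pi^l_t$ in total. The paths starting at a vertex $v\notin\{\sigma_l,t\}$ carry at most $|\pi^l_v|$, because $h^l_v\ge0$. Hence the paths from $\sigma_l$ to $t$ carry at least $h^l_t-\epsilon\ge(1-\epsilon)h^l_t$.

Share this flow among the commodities from $\sigma_l$ to $t$ in proportion to their demands. Doing so for all $l$ and $t$ respects the capacities, since $\sum_{l\ge1}x^l\le u$. The time is $O(qmn+km)$. $\square$

The main theorem now follows from the results of Sections 4 and 5.

**Theorem 3.3** (Kamath and Palmon). *For an instance as in Section 2 and $0<\epsilon<1$, one can find an $\epsilon$-approximation, or determine that no solution exists, in $O(\sqrt{mk}\log(nU/\epsilon))$ iterations. In exact arithmetic, an iteration can be implemented in any of the following times:*

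- *(a) $O(k^2mn)$;*
- *(b) $O(m^{2.5}+k^{0.5}mn^{1.5})$, amortized;*
- *(c) $O(m^{2.2}+k^{0.5}mn^{1.2}+k^{0.5}m^2+kn^2)$, amortized.*

*Only (c) uses fast matrix multiplication.*

*Proof.* By Theorems 5.1 and 3.1 every iterate is centered, so the output is correct by Theorem 3.2.

The parameter $\mu$ falls from $20mU^2N$ to $\epsilon^2/(2nN)$, by a factor $1+\eta$ per iteration. As $m\le n^2$ and $q\le n$, the number of iterations is $\Theta(\sqrt{qm}\log(nU/\epsilon))$. The work outside the loop is $O(kmn)$, which is within each of the total bounds.

Since $q\le k$, Theorem 4.1 gives (a), and Theorem 4.2 with $\omega=2.4$ gives (c). Theorem 4.2 with $\omega=3$ gives (b), because $q\le n\le m$ implies $q^{0.5}m^2\le m^{2.5}$ and $qn^2\le q^{0.5}mn^{1.5}$. $\square$

The parameter $D$ has disappeared from the logarithm because of the initial test on the total demand.

## 4 The cost of an iteration

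Apart from solving (3.2), an iteration takes $O(qm)$ time. Let $W_l=\operatorname{diag}(w^l)$. Separating vertex prices from edge prices, the system has the form

$$M\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}L&C\\ C^T&\Lambda\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{4.1}$$

Here $L$ is block diagonal with blocks $L_l=I+BW_lB^T$, and $C$ is the column of blocks $C_l=BW_l$, for $1\le l\le q$. The matrix $\Lambda=\sum_{l=0}^qW_l$ is diagonal. Since $M$ is positive definite, so are $L$, $\Lambda$ and their Schur complements.

### 4.1 Eliminating the edge prices

The conjugate gradient method [7] solves a positive definite system of order $\nu$ exactly, using $O(\nu)$ multiplications of the matrix by a vector and $O(\nu^2)$ other operations.

**Theorem 4.1.** *An iteration can be done in $O(q^2mn)$ time.*

*Proof.* Take $w=\mu/z^2$. System (4.1) is equivalent to

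$$(L-C\Lambda^{-1}C^T)\alpha=f-C\Lambda^{-1}g,\qquad \beta=\Lambda^{-1}(g-C^T\alpha).$$

The first matrix is positive definite of order $qn$. It can be applied to a vector in $O(qm)$ time without being formed, since $L$, $C$ and $\Lambda$ have $O(qm)$ nonzero entries. Conjugate gradient therefore finds $\alpha$ in $O(qn\cdot qm)$ time. $\square$

### 4.2 Eliminating the vertex prices

Let $S=\Lambda-\sum_{l=1}^qC_l^TL_l^{-1}C_l$. System (4.1) is also equivalent to

$$\beta=S^{-1}\Big(g-\sum_{l=1}^qC_l^TL_l^{-1}f^l\Big),\qquad \alpha^l=L_l^{-1}(f^l-C_l\beta). \tag{4.2}$$

We store $L_1^{-1},\dots,L_q^{-1}$ and $S^{-1}$, so that evaluating (4.2) takes $O(m^2+qn^2)$ time. Taking $f=0$ shows that $S^{-1}$ is the lower right block of $M^{-1}$.

Divide the iterations into *phases* of length $r$, and carry out step 1 as follows.

- In the first iteration of a phase, set $w=\mu/z^2$ and compute the inverses from scratch.
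- In the other iterations, *reset* $w_i=\mu/z_i^2$ for each $i$ that violates the condition in step 1. Update the inverses after each reset.

Fix $\omega\in(2,3]$ such that positive definite matrices of order $\nu$ can be inverted in $O(\nu^\omega)$ time. Gaussian elimination gives $\omega=3$, and fast matrix multiplication allows $\omega=2.4$ [3, 5].

**Claim 4.1.** *The inverses can be computed from scratch in $O(R)$ time, where $R=m^\omega+qn^\omega+qm^2$.*

*Proof.* Form and invert each $L_l$. A column of $C_l$ has at most two nonzero entries, so each entry of $C_l^TL_l^{-1}C_l$ takes constant time. Form $S$ and invert it. $\square$

**Claim 4.2.** *After a reset, the inverses can be updated in $O(m^2)$ time.*

*Proof.* We use the Sherman–Morrison formula: if $X$ and $X+\lambda aa^T$ are positive definite and $v=X^{-1}a$, then

$$(X+\lambda aa^T)^{-1}=X^{-1}-\frac{\lambda\,vv^T}{1+\lambda a^Tv}.$$

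Adding $\lambda$ to $w^l_e$ adds $\lambda aa^T$ to $M$, where $a=(f,g)$ is the corresponding column of $A$. Write $v=M^{-1}a=(\alpha,\beta)$. The lower right block of the formula says that we must subtract $\lambda\beta\beta^T/(1+\lambda a^Tv)$ from $S^{-1}$.

If $l\ge1$, all blocks of $f$ other than $f^l$ vanish. So (4.2) gives $\beta$, $\alpha^l$ and $a^Tv=(f^l)^T\alpha^l+g^T\beta$ in $O(m^2)$ time. The only block of $L$ that changes is $L_l$. It gains $\lambda f^l(f^l)^T$, and the same formula updates its inverse in $O(n^2)$ time.

If $l=0$, then $f=0$, $\beta=S^{-1}g$, $a^Tv=g^T\beta$, and $L$ is unchanged. $\square$

**Claim 4.3.** *A phase contains at most $36r^2$ resets.*

*Proof.* An iteration subtracts $\ln(1+\eta)+2\ln(1+\delta)$ from the vector $\ln(\mu/z^2)$. Since $\|\delta\|\le\frac14$, this change has norm at most $\eta\sqrt N+\frac83\|\delta\|<1$. Let $\tau_i$ be the sum of the absolute changes of entry $i$ during the phase. The triangle inequality gives $\|\tau\|\le r$.

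A reset of $w_i$ occurs only when entry $i$ has moved by more than $\ln\frac65>\frac16$ since $w_i$ was last set. So the number $c_i$ of these resets is at most $6\tau_i$. As $c_i$ is an integer,

$$\sum_ic_i\le\sum_ic_i^2\le36\|\tau\|^2\le36r^2.\qquad\square$$

**Theorem 4.2.** *An iteration can be done in amortized time*

$$O\big(m^{1+\omega/2}+q^{0.5}mn^{\omega/2}+q^{0.5}m^2+qn^2\big).$$

*Proof.* By the three claims, a phase takes $O(R+r^2m^2+rqn^2)$ time. With $r=\lceil\sqrt R/m\rceil$ this is $O(m\sqrt R+qn^2)$ per iteration, which is the stated bound. Since $R\le3qm^3$, we have $r=O(\sqrt{qm})$. The loop runs $\Omega(\sqrt{qm})$ times, so an incomplete last phase affects only the constant. $\square$

## 5 The Starting Point

As in [8], we divide each capacity equally. Equation (2.1) then determines the vertex prices, and we make the edge prices large enough to dominate them:

$$\mu=20mU^2N,\qquad x^0=\dots=x^q=\frac{u}{q+1},\qquad \pi^l=Bx^l-h^l,\qquad y=\frac{\mu}{x^0}.$$

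**Theorem 5.1.** *This pair $(x,p)$ is centered at $\mu$.*

*Proof.* Equation (2.1) holds by construction. We have $x^0z^0=\mu$, and $x^lz^l=\mu+x^l(B^T\pi^l)$ for $l\ge1$. The entries of $Bx^l$ and $h^l$ are at most $mU$ in absolute value, so those of $B^T\pi^l$ are at most $4mU$. Hence

$$\|xz-\mu\|\le4mU^2\sqrt N\le\mu/5.$$

In particular $xz>0$, and since $x>0$ this gives $z>0$. $\square$
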